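# Communication Complexity of Detecting a Hidden Correlated Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob each observe arbitrarily many iid samples of $d$ standard Gaussian or uniform $\pm1$ coordinates. Either all coordinates are independent, or one of Alice's and one of Bob's, at unknown positions, have a known correlation $\rho\in(0,1]$. Let $L$ be the $r$-fold iterated natural logarithm of $d$, bounded below by one. For fixed false-alarm and miss probabilities $\beta,\delta>0$ with $\beta+\delta<1$, we show that deciding with $r$ messages takes
$$\Big(1-\frac{\delta}{1-\beta}+o(1)\Big)\frac{dL}{\rho^2\ln 2}$$
bits as $L\to\infty$, uniformly in $\rho$ and $r$. We also find the leading constant when both errors vanish, for every $d$ and every $r\le\infty$, provided that $\rho$ stays away from one and $\beta$ does not vanish too quickly. Hence the optimality of one-way protocols, which holds for a known pair, fails for a hidden pair: at error $1/3$, $\log^*d-O(1)$ messages are necessary and sufficient to reach the optimal order $d/\rho^2$. The case $\rho=1$ gives the exact constant in the Sağlam–Tardos round tradeoff for sparse set disjointness over a large universe.

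## 1 Introduction

Two parties who hold different coordinates of the same samples can learn about the dependence between these coordinates only by communicating. Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] determined the price for one Gaussian or binary pair with unlimited samples. With $k$ bits, the minimax quadratic risk for the correlation is $(1+o(1))/(2k\ln2)$, and a single message attains it. Their converse is a symmetric strong data-processing inequality (SDPI). It says that a transmitted bit yields at most $\rho^2$ bits of evidence against independence, however the parties interact.

We ask how much of this survives when the parties do not know which pair is correlated. Each party now has $d$ coordinates, and at most one of the $d^2$ cross pairs has correlation $\rho$. This is a two-party version of Valiant's light bulb problem [Val88].

The exchange rate $\rho^2$ survives exactly, but one-way optimality does not. At error $1/3$, one message needs order $d\log d/\rho^2$ bits, two messages need order $d\log\log d/\rho^2$, and so on down to $d/\rho^2$. We determine the leading constant whenever the iterated logarithm tends to infinity. For vanishing errors, under the conditions in Section 2, the cost in nats is
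$$(1+o(1))\,\frac d{\rho^2}\Big(\sqrt{L}+\sqrt{(1-\rho^2)\ln(1/\delta)}\Big)^2 ,$$
where $L$ is the iterated logarithm and $\delta$ is the miss probability. This formula covers unlimited interaction as well.

The closest earlier work concerns $\rho=1$, where the task is to decide whether two sets of size $d$ intersect. Håstad and Wigderson [HW07] solved it with $O(d)$ bits by discarding elements alternately on the two sides. Sağlam and Tardos [ST13] proved that the $r$-round complexity is $\Theta(d\log^{(r)}d)$; see also [BCKWY16]. Braverman, Garg, Pankratov and Weinstein [BGPW13] found the leading constant for unlimited rounds and vanishing error. To our knowledge, the leading constant in the $r$-round tradeoff was not known. Nor do we know of an earlier lower bound in which the round factor $\log^{(r)}d$ multiplies the factor $\rho^{-2}$ of [HLPS19] and of the Gap-Hamming problem [CR12]. Our protocol combines the elimination schedule of [ST13] with the idea of sending the index of an unusually large sample [HS19, HLPS19].

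The main contribution is the converse. Informally, it rests on the recursion
$$\text{evidence after message }m+1\ \lesssim\ \frac{\rho^2k}{d}\times\exp\big(\text{evidence after message }m\big),$$
where evidence means the log-likelihood ratio of the true pair. The exponential is the factor by which a speaker can concentrate the budget on likely candidates. The factor $\rho^2$ comes from a tail version of the symmetric SDPI, which we prove here. Since the recursion grows like a tower, only the first message has to be analyzed with sharp constants. Finally, we show that evidence well below $\ln d$ disappears when averaged over the unknown positions.

In distributed inference, Sahasranand and Tyagi [ST21] study correlation testing between a vector and a scalar. For one pair, their one-way upper bound has the same square-root form as the formula above, with a false-alarm exponent in place of $L$. Dagan and Shamir [DS18] study hidden correlated pairs when the samples, rather than the coordinates, are divided among machines. Interaction is known to help in pointwise density estimation, through a tower-type schedule [Liu23], and in cross-covariance estimation [RYA25].

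*Organization.* Section 2 gives the model and the results, and Section 3 collects the tools. Section 4 shows that it suffices to treat Gaussian upper bounds and binary lower bounds. Section 5 constructs the protocols. Section 6 analyzes the first message and reduces the lower bounds to one proposition, whose interactive case is proved in Section 7. Section 8 proves the data-processing inequalities.

## 2 Main results

Alice holds $\mathbf X=(X_1,\dots,X_d)$ and Bob holds $\mathbf Y=(Y_1,\dots,Y_d)$. Each *column* $X_i$ or $Y_j$ consists of $n$ iid samples. These are uniform on $\{\pm1\}$ in the binary case and standard normal in the Gaussian case. The hypotheses are as follows.

- Under $Q$, all $2d$ columns are independent.
- Under $P_{ij}$, the columns $X_i,Y_j$ form $n$ iid binary or jointly Gaussian pairs with correlation $\rho\in(0,1]$. The other columns are independent of these two and of each other.

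The parties alternately send at most $r\in\{1,2,\dots,\infty\}$ messages $W_1,W_2,\dots$, starting with Alice. They may use public and private coins. A *$k$-bit protocol* has prefix-free messages of total length at most $k$ in the worst case. At the end, a designated party either raises an alarm or does not.

Let $k^*$ be the least $k$ for which, for some $n$, there is a protocol with
$$Q(\text{alarm})\le\beta,\qquad \max_{i,j}P_{ij}(\text{no alarm})\le\delta .$$
Put $L_0=d$, $L_m=\max\{1,\ln L_{m-1}\}$ and $L_\infty=1$, and write $L=L_r$. We consider sequences of parameters in two regimes. Parameters that are not restricted may vary arbitrarily along the sequence.

**(F) Fixed errors.** The numbers $\beta,\delta>0$ are fixed, $\beta+\delta<1$, and $L\to\infty$. Set
$$\Lambda=\Big(1-\frac\delta{1-\beta}\Big)L .$$

**(V) Vanishing errors.** We have $\beta,\delta\to0$ and $\rho\le\rho_0$ for a fixed $\rho_0<1$. Set
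$$\Lambda=\Big(\sqrt L+\sqrt{(1-\rho^2)\ln(1/\delta)}\Big)^2,$$
and assume that $\ln(1/\beta)=o(\Lambda)$.

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (Upper bounds).** *In the binary and Gaussian cases, and in each of the regimes (F) and (V),*
$$k^*\le(1+o(1))\frac{d\Lambda}{\rho^2\ln2}.$$
*If $\beta=\delta=1/3$, then $k^*\le CdL/\rho^2$ for all $d,r,\rho$.*

**Theorem 2 (Lower bounds).** *In the binary and Gaussian cases, and in each of the regimes (F) and (V),*
$$k^*\ge(1-o(1))\frac{d\Lambda}{\rho^2\ln2}.$$
*If $\beta=\delta=1/3$, then $k^*\ge cdL/\rho^2$ for all $d,r,\rho$.*

In particular, at error $1/3$ the cost is $O(d/\rho^2)$ exactly when $r\ge\log^*d-O(1)$.

**Remark 1.** The lower bounds hold for every $n$. As in [HLPS19], our protocols use exponentially many samples. When the errors are fixed and $L$ is bounded, we do not determine the leading constant.

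**Corollary 1 (Sparse set disjointness).** *Fix $\epsilon\in(0,1/2)$. Let Alice and Bob hold subsets of $\{1,\dots,U\}$ of size at most $d$, where $U/d^2\to\infty$ and $L\to\infty$. The public-coin $r$-message complexity of deciding disjointness with error $\epsilon$ is*
$$\Big(\frac{1-2\epsilon}{1-\epsilon}+o(1)\Big)\frac{dL}{\ln2}.$$

For the lower bound, take the binary case with $\rho=1$ and $n=\lfloor\log_2U\rfloor$, and regard columns as elements. The sets intersect under every $P_{ij}$. Under $Q$ they intersect with probability at most $d^22^{-n}=o(1)$. So Theorem 2 applies.

**Corollary 2 (Estimation).** *In the Gaussian case, let both $(i,j)$ and $\rho\in[0,1]$ be unknown. For all $d,r,k\ge1$, the minimax quadratic risk of estimating $\rho$ with $r$ messages, $k$ bits and unlimited samples is $\Theta(\min\{1,dL/k\})$.*

For the lower bound, an estimator with risk at most $R\le1/16$ distinguishes $\rho=0$ from $\rho=4\sqrt R$ with errors at most $1/4$, by Chebyshev's inequality. Theorem 2 then gives $R\ge cdL/k$. The upper bounds in both corollaries are proved in Section 5.

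## 3 Preliminaries

### 3.1 Notation

Divergence $D$ and mutual information $\mathsf I$ are measured in nats. We write $W^m=(W_1,\dots,W_m)$ and $X_S=(X_i)_{i\in S}$. Densities on $\{\pm1\}^n$ are taken with respect to the uniform law, and $D(f)$ denotes the divergence of a density $f$ from that law. For $\rho$-correlated uniform strings $A,B$, let
$$Z_\rho(f,g)=\mathbb E[f(A)g(B)].$$
The divergence from uniform of a sign with mean $a$ is
$$\varphi(a)=\sum_{l\ge1}\frac{a^{2l}}{2l(2l-1)} .$$
Thus $\varphi''(a)=1/(1-a^2)$, $\varphi(a)\ge a^2/2$, and $\varphi(ta)\le t^2\varphi(a)$ for $|t|\le1$.

The negative part of a log-likelihood ratio has mean at most one. Markov's inequality therefore gives, for probability laws $\nu\ll\nu'$,
$$\nu\big(\ln(d\nu/d\nu')>s\big)\le\frac{D(\nu\|\nu')+1}{s}.\tag{1}$$

### 3.2 Two symmetric data-processing inequalities

Consider a deterministic protocol in the binary case. The inputs that produce a given transcript form a rectangle. Under $Q$, therefore, $\mathbf X$ and $\mathbf Y$ are independent given $W^m$. Moreover, a message does not change the conditional law of the listener's input.

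Fix sets $S,T$ and indices $i\notin S$, $j\notin T$. Let $\Gamma=(W^m,X_S,Y_T)$, and let $f,g$ be the conditional densities of $X_i,Y_j$ given $\Gamma$ under $Q$. Writing $P_\rho$ for the law of a correlated pair of strings, we have
$$P_{ij}(\Gamma=\gamma,\ X_i=x,\ Y_j=y)=Q(\Gamma=\gamma)\,f(x)g(y)P_\rho(x,y).\tag{2}$$
The densities $f,g$ do not depend on $\rho$.

**Theorem 3.** *(a) Let $s\ge0$, and let $\mathcal E$ be an event determined by $\Gamma$ and one of the two columns $X_i,Y_j$. Then*
$$P_{ij}\big(\mathcal E,\ f(X_i)\le e^s,\ g(Y_j)\le e^s\big)\le e^{16\rho^2s}\,Q(\mathcal E)^{1/3}.$$
*(b) If $\rho<1$, the laws of the transcript $\Pi=W^m$ satisfy*
$$D\big(Q_\Pi\,\|\,(P_{ij})_\Pi\big)\le\frac{\rho^2}{1-\rho^2}\big(\mathsf I_Q(X_i;\Pi)+\mathsf I_Q(Y_j;\Pi)\big).$$

The symmetric SDPI of [LCV17, HLPS19] bounds an expected log-likelihood ratio under the correlated law. Part (a) bounds its tail, and part (b) reverses the arguments of the divergence. For one-way protocols, the reversed testing problem is studied in [WW26]. We prove Theorem 3 in Section 8.

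### 3.3 Pinning

We use the pinning, or correlation rounding, argument of [Mon08, BRS11] in the following form.

**Lemma 1.** *Let $G,X_1,\dots,X_d$ be finite-valued with any joint law, and let $\zeta_i\in[0,1]$ be a function of $(X_i,G)$. Independently draw $N$ uniformly from $\{0,\dots,M-1\}$, and then a list $S$ of $N$ independent uniform indices. Then*
$$\mathbb E\operatorname{Var}\Big(\frac1d\sum_i\zeta_i\,\Big|\,G,S,X_S\Big)\le M^{-1/2}.$$

*Proof.* For lists of length $N$, let $V_N$ be this expected variance, and let $v_N=d^{-1}\sum_i\mathbb E\operatorname{Var}(\zeta_i\mid G,S,X_S)$. By Cauchy–Schwarz, also revealing $X_{i'}$ lowers the conditional variance of $\zeta_i$, on average, by at least $\operatorname{Cov}(\zeta_i,\zeta_{i'}\mid G,S,X_S)^2$. Averaging over $i,i'$ and using Jensen's inequality gives $v_N-v_{N+1}\ge V_N^2$. Hence $\sum_{N<M}V_N^2\le1$, and Cauchy–Schwarz finishes the proof. ∎

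## 4 Reduction of binary to Gaussian

**Lemma 2.** *For every Gaussian protocol and every $\epsilon>0$, there is a binary protocol with the same $k,r$ whose error probabilities are larger by at most $\epsilon$.*

*Proof.* Suppose $\rho<1$. By [HLPS19, Proposition 1], normalized sums of correlated binary pairs, perturbed by independent Gaussian noise of suitably vanishing variance, converge in total variation to the Gaussian pair. The parties generate each of their finitely many Gaussian entries in this way.

If $\rho=1$, use public coins to assign an independent Gaussian column to each binary string of length $n'$. This simulation is exact unless two unrelated binary columns coincide, which has probability at most $2d^22^{-n'}$. ∎

It therefore suffices to construct Gaussian protocols whose errors are strictly below the targets, and to prove the lower bounds in the binary case. For the last assertion of Theorem 2, we allow binary errors $2/5$.

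## 5 Proof of the upper bounds (Theorem 1)

Each message is a *filter* with parameters $N,u,z\ge1$. The speaker has at most $N$ *active* columns. Let
$$\theta=\frac{\sqrt{2u}+\sqrt{2(1-\rho^2)z}}{\rho},$$
and let $q(\theta)$ be the standard normal tail probability. The speaker searches $\lceil z\,q(\theta)^{-N}\rceil$ fresh samples. She sends the index of the first one at which all her active columns are at least $\theta$, or the first index if there is none. The listener activates exactly those of his $d$ columns that are at least $\sqrt{2u}$ at this index.

A filter has three properties.

1. Under $Q$, each of the listener's columns is activated with probability at most $e^{-u}$.
2. If the speaker's correlated column is active, its partner is activated except with probability $2e^{-z}$. The search fails with probability at most $e^{-z}$. If it succeeds, the partner's value is at least $\rho\theta$ plus an independent $\mathcal N(0,1-\rho^2)$ variable.
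3. Since $q(\theta)\ge e^{-\theta^2/2}/(\sqrt{2\pi}(1+\theta))$, the length in nats, allowing one extra symbol, is at most
$$N\big(\theta^2/2+\ln(1+\theta)+C\big)+\ln z\ \le\ C'N(u+z)/\rho^2,\tag{3}$$
with $C'$ absolute.

Let $G_1=L$, $G_{m+1}=e^{G_m}$, and $H=3+\ln\frac1{\beta\delta}$. For the $m$th filter, take
$$v_m=G_m+m+\ln H,\qquad u_m=v_m+\ln\frac{2^m}{\beta},\qquad z_m=\ln\frac{2^{m+1}}\delta,$$
$$N_1=d,\qquad N_{m+1}=\lfloor de^{-v_m}\rfloor .$$
Initially all of Alice's columns are active. If filter $m$ activates more than $N_{m+1}$ columns, an alarm is raised and is passed on using the extra symbol. The protocol ends at the first $r'$ with $N_{r'+1}=0$. This $r'$ is finite, and $r'\le r$ because $G_r\ge\ln d$ for finite $r$.

By property 1 and Markov's inequality, the false-alarm probability is at most $\sum_{m\le r'}\beta2^{-m}<\beta$. If a correlated column is activated at every step, an alarm is raised by step $r'$. So the miss probability is at most $\sum_{m\le r'}2e^{-z_m}<\delta$.

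We have $N_{m+1}\le de^{-m}/(G_{m+1}H)$ and $u_{m+1}+z_{m+1}\le CmG_{m+1}H$. By (3), all messages after the first cost $O(d/\rho^2)$ in total.

For $\beta=\delta=1/3$, the first message costs $O(dL/\rho^2)$. In regime (V), we have $u_1=L+o(\Lambda)$ and $z_1=\ln(4/\delta)$, so it costs $(1+o(1))d\Lambda/\rho^2$ nats.

In regime (F), run the scheme with both error targets equal to $1/L$, but start from a random set of $N_1=\lceil\alpha d\rceil$ active columns. If there is no alarm at the end, raise one with probability $\beta-1/L$. The false-alarm probability is below $\beta$. The miss probability is at most
$$(1-\alpha+1/L)(1-\beta+1/L),$$
which is below $\delta$ for some $\alpha=1-\delta/(1-\beta)+o(1)$. The cost is $(\alpha+o(1))dL/\rho^2$ nats. This proves Theorem 1. ∎

*Upper bound in Corollary 1.* Use public coins to assign an independent Gaussian column to each element of the universe. Pad the sets with independent private columns, and run the last scheme with $\rho=1$. Disjoint sets give the law $Q$. If the sets intersect, apply property 2 to any one common element. Additional common elements do not affect that argument. ∎

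*Upper bound in Corollary 2.* Fix $\epsilon\in(0,1]$, and take the filters designed for correlation $\epsilon$ and errors $1/3$. Make each search $\lceil\epsilon^{-2}\rceil$ times longer. Omit the alarms, and let the listener activate the $N_{m+1}$ columns with the largest values. The cost remains $O(dL/\epsilon^2)$. All searches succeed except with probability $\epsilon^2$, and we condition on their success.

The last listener outputs his largest value divided by $\theta_{r'}$, clipped to $[0,1]$. His values are centered at zero, except that a correlated column with an active partner is centered at $\rho\theta_{r'}$. The largest squared deviation from these centers has mean $O(\ln 2d)$, while $\theta_{r'}^2\ge\epsilon^{-2}\ln 2d$. The risk is therefore at most
$$C\epsilon^2+2\rho^2\,\mathbb P(\text{a correlated column is dropped before step }r').$$

Write $\rho=t\epsilon$. For $t<4$ this bound is $O(\epsilon^2)$, so suppose $t\ge4$. A first drop at step $m$ requires either that the correlated value be below $\rho\theta_m/2$, or that $N_{m+1}\ge de^{-u_m}/2$ other values exceed this level. By Markov's inequality and $u_m\ge m$, this has probability at most
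$$3e^{u_m-t^2u_m/4}\le3e^{-t^2m/8}.$$
The sum over $m$ is $O(t^{-2})$, so the risk is again $O(\epsilon^2)$. Choose $\epsilon^2=CdL/k$ if this is at most one, and output zero otherwise. ∎

## 6 Proof of the lower bounds in Theorem 2 (the first message)

We work in the binary case and fix all coins. The protocol is then deterministic and has at most $2^k$ transcripts. Our final inequalities are affine or convex in the error probabilities, so they extend to randomized protocols by averaging. Put
$$s_0=\frac{k\ln2}{d}.$$

Adjoin a uniform pair of indices $(I,J)$, independent of the data under $Q$. Let $P$ be the law under which the data follow $P_{IJ}$. Write $A=X_I$ and $B=Y_J$, so that
$$p:=\frac{dP}{dQ}=\prod_{t=1}^n(1+\rho A_tB_t).$$
Let $\mathcal N$ be the event that no alarm is raised.

### 6.1 Flat weights

A *weight at time $m$* is a nonnegative function $\omega$ of $(I,J,W^m,A,B)$. Call it *$\lambda$-flat* if
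$$\mathbb E_Q[\omega p\mid I,J,\mathbf X,W^m]\le\lambda\quad\text{and}\quad\mathbb E_Q[\omega p\mid I,J,\mathbf Y,W^m]\le\lambda .$$
Thus neither party sees a likelihood ratio above $\lambda$ for the measure $\omega P$, even when told $(I,J)$.

**Proposition 1.** *Fix $\eta\in(0,1/4)$, and suppose that $\rho^2s_0\le L^3$ and $1\le\kappa\le e^{L^3}$. Let $\omega\le\kappa$ be an $e^{(1-\eta)L}$-flat weight at time $1$, and suppose that $\mu(\mathbf X):=\mathbb E_Q[\omega p\mid\mathbf X]\le1$. Then, as $L\to\infty$,*
$$\kappa P(\mathcal N)\ge\mathbb E_Q[\mu(\mathbf X)1_{\mathcal N}]-o(1),$$
*uniformly in all other parameters and in the protocol.*

*Proof for $r=1$.* We have $\kappa P(\mathcal N)\ge\mathbb E_Q[\omega p1_{\mathcal N}]$. This proves the claim if Alice decides.

If Bob decides, let $\Psi=\mathbb E_Q[\omega p\mid\mathbf Y,W_1]$. Given $W_1$, this is an average of $d$ independent variables in $[0,d^{1-\eta}]$, one for each value of $J$. Also $\mathbb E_Q\Psi\le1$. Therefore $\mathbb E_Q\operatorname{Var}(\Psi\mid W_1)\le d^{-\eta}$. So, with an error of at most $d^{-\eta/2}$, we may replace $\Psi$ by
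$$\mathbb E_Q[\Psi\mid W_1]=\mathbb E_Q[\mu(\mathbf X)\mid W_1,\mathbf Y].$$
The claim follows. ∎

The case $r\ge2$ is proved in Section 7.

### 6.2 Constructing the weight

The next lemma weakens the evidence that reaches Bob and bounds the divergence paid for doing so.

**Lemma 3.** *Let $0<\rho'\le\rho$, with $\rho'=\rho$ if $\rho=1$. Let $f\le e^s$ be a density on $\{\pm1\}^n$. There is a channel $K$, equal to $P_\rho(\cdot\mid\cdot)$ when $\rho'=\rho$, with the following properties. Let $A\sim f$ and $B\sim K(\cdot\mid A)$, and let $h$ be the density of $B$. Then*
$$\mathbb E\ln\frac{K(B\mid A)}{P_\rho(B\mid A)}\le\frac{(\rho-\rho')^2}{1-\rho^2}\,s\qquad(\rho<1),\tag{4}$$
$$\mathbb P\big(\ln h(B)>\rho'^2s+3y\big)\le\frac{4\rho'^2s}{y^2}+e^{-y}\qquad(y>0).\tag{5}$$

*Proof.* Let $a_t=\mathbb E[A_t\mid A_{<t}]$ and $b_t=\rho'a_t$. Generate $B_t$ from $A_{\le t}$ so that, given the past of both strings, $(A_t,B_t)$ has means $(a_t,b_t)$. If $\rho'=\rho$, use the original channel. Otherwise use the minimizing coupling of Lemma 5 in Section 8. Part (ii) of that lemma and the chain rule $\sum_t\mathbb E\varphi(a_t)=D(f)\le s$ give (4).

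Subtracting conditional means term by term, write
$$\ln f(A)=\sum_t\ln(1+a_tA_t)=\sum_t\varphi(a_t)+M_1,$$
$$V:=\sum_t\ln(1+b_tB_t)=\sum_t\varphi(b_t)+M_2 .$$
Here $M_1$ and $M_2$ are sums of martingale differences. If a sign $x$ has mean $a$, then
$$\operatorname{Var}\ln(1+ax)=(1-a^2)\operatorname{artanh}^2a\le a^2\le2\varphi(a).$$
Hence $\mathbb EM_1^2\le2s$ and $\mathbb EM_2^2\le2\rho'^2s$. Since $V\le\rho'^2(s-M_1)+M_2$, Chebyshev's inequality gives
$$\mathbb P(V>\rho'^2s+2y)\le4\rho'^2s/y^2 .$$

Successive conditioning shows that $\mathbb E[e^{-V}1\{B=x\}]\le2^{-n}$ for each string $x$. Thus $\mathbb E[h(B)e^{-V}]\le1$, and $\mathbb P(\ln h(B)>V+y)\le e^{-y}$. This proves (5). ∎

Assume now that $L\to\infty$. Fix $\eta\in(0,1/4)$ and, for a value $\rho'$ chosen below, set
$$s=\frac{(1-2\eta)L}{\rho'^2},\qquad\lambda=e^{(1-\eta)L}.$$
Let $F_i$ be the density of $X_i$ given $W_1$. Call column $i$ *light* if $F_i(X_i)\le e^s$, and let $\ell(\mathbf X)$ be the fraction of light columns.

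For each fixed value of $W_1$, the function $\prod_i\frac{1+F_i(x_i)}2$ has uniform mean one. Summing over these values gives
$$\mathbb E_Q\prod_i\frac{1+F_i(X_i)}2\le2^k .$$
By Markov's inequality, with probability at least $1-e^{-\sqrt L}$,
$$\ell(\mathbf X)\ge1-\frac{s_0+1+\sqrt L}{s}=1-\frac{s_0}s-o(1).\tag{6}$$

Given $(I,W_1)$, let $\pi$ be the probability that column $I$ is light. If $\pi<1/L$, put $\omega=0$. Otherwise apply Lemma 3 to the conditional density of $A$ given that the column is light. This density is at most $e^{s+\ln L}$. With the resulting $K$ and $h$, let $R=K(B\mid A)/P_\rho(B\mid A)$, taking $0/0=0$, and define
$$\omega=R\cdot1\{I\text{ is light},\ R\le\kappa,\ h(B)\le\lambda\}.$$

Alice's conditional expectation of $\omega p$ is at most $1\{I\text{ is light}\}$. Bob's is at most $\pi h(B)1\{h(B)\le\lambda\}$. So $\omega$ is $\lambda$-flat and $\mu\le\ell\le1$.

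By (5) with $y=\eta L/4$, the event $h(B)>\lambda$ has probability $o(1)$ under the law in Lemma 3. Suppose that $R\le\kappa$ has probability at least $\pi_0$ under that law, for every $(I,W_1)$ in use. Since $\mathbb E_Q\pi=\mathbb E_Q\ell$, we obtain
$$\mathbb E_Q\mu\ge\pi_0\,\mathbb E_Q\ell-o(1).\tag{7}$$

### 6.3 Deduction of Theorem 2

*Regime (F).* Take $\rho'=\rho$ and $\kappa=1$, so that $\pi_0=1$. We may assume $s_0\le s$, since otherwise the bound obtained below already holds. From (7) and $\mu\le\ell$ we get $\mathbb E_Q|\mu-\ell|=o(1)$. Proposition 1 and (6) give
$$P(\mathcal N)\ge(1-s_0/s)\,Q(\mathcal N)-o(1).$$
Consequently $s_0\ge\big(1-\frac\delta{1-\beta}-o(1)\big)s$. Letting $\eta\to0$ proves the claim.

*A bound for unlimited interaction.* Append the decision to the transcript $\Pi$. All columns are independent under $Q$, so
$$\sum_i\mathsf I_Q(X_i;\Pi)+\sum_j\mathsf I_Q(Y_j;\Pi)\le(k+1)\ln2.\tag{8}$$
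Average Theorem 3(b) over $i,j$, and use convexity and data processing. For $\rho<1$ and $\beta+\delta<1$, this gives
$$(k+1)\ln2\ge\frac{1-\rho^2}{\rho^2}\,d\;D\big(\mathrm{Ber}(1-\beta)\,\|\,\mathrm{Ber}(\delta)\big).\tag{9}$$

*Regime (V).* Put $\Delta=\ln(1/\delta)$. If $\Delta\ge L^2$, then $\Lambda=(1+o(1))(1-\rho^2)\Delta$. The divergence in (9) is at least $(1-\beta)\Delta-\ln2$, so (9) suffices.

Otherwise $L>\sqrt\Delta\to\infty$. Choose
$$\rho'=\rho\sqrt{L/\Lambda},\qquad\kappa=e^{(1-\eta)\Delta}.$$
Then $s=(1-2\eta)\Lambda/\rho^2$ and $(\rho-\rho')^2/(1-\rho^2)=\rho^2\Delta/\Lambda$. The bound (4), with $s+\ln L$ in place of $s$, is at most $(1-2\eta+o(1))\Delta$. By (1), we may take $\pi_0=\eta-o(1)$.

Suppose that $s_0\le(1-\eta)s$. Then $\rho^2s_0\le\Lambda\le4L^2$ and $\ln\kappa\le L^2$, so Proposition 1 applies. Together with (6) and (7), it gives
$$\delta^\eta=\kappa\delta\ge\eta^2-\beta-o(1).$$
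This is impossible as $\beta,\delta\to0$. Hence eventually $s_0>(1-\eta)(1-2\eta)\Lambda/\rho^2$, and we let $\eta\to0$.

*The bound for all parameters.* Take $\beta=\delta=2/5$. Regime (F) covers all $L$ above an absolute constant, so it remains to show $k\ge cd/\rho^2$. Necessarily $k\ge1$, because each party's input has the same law under both hypotheses. For $\rho\le1/2$, the claim follows from (9).

For $\rho>1/2$, use (2) with $S=T=\emptyset$. The likelihood ratio of the transcript is
$$Z_\rho(f,g)\ge1-\mathbb E(1-f)_+-\mathbb E(1-g)_+,$$
with expectations under the uniform law. By Pinsker's inequality and (8), the total variation distance between $P_\Pi$ and $Q_\Pi$ is at most $\sqrt{(k+1)\ln2/d}$. This distance is at least $1/5$, so $k\ge cd$. ∎

## 7 Proof of Proposition 1 (interactive case)

Let $r\ge2$, and pad the protocol with empty messages so that it has exactly $r$ of them. Since $L\to\infty$, we have $L\le\ln\ln d$ and $r=O(\log^*d)$. All expectations and $L^1$ norms in this section are taken under $Q$.

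### 7.1 The effect of one message

**Lemma 4.** *Let $\lambda\ge1$, and let $\omega\le\kappa$ be a $\lambda$-flat weight at time $m<r$. Fix sets $S,T$ and a time $m'\in\{m,m+1\}$. Put $\xi=\omega p\,1\{I\notin S,J\notin T\}$, and let $\phi$ be either of*
$$\mathbb E[\xi\mid I,J,\mathbf X,W^{m'},Y_T],\qquad\mathbb E[\xi\mid I,J,\mathbf Y,W^{m'},X_S].$$
*Then $\phi$ depends only on $(I,J,W^{m'},X_S,Y_T)$ and one of $A,B$. Under the assumptions of Proposition 1 on $s_0$ and $\kappa$, for every $t>0$,*
$$\mathbb E\big[\phi\,1\{\phi>e^t\}\big]\le\frac{400\lambda L^3}{t}.$$

*Proof.* The first assertion follows from the conditional independence of the two inputs.

Let $f,g$ be as in Section 3.2, at time $m'$ and for the indices $I,J$. Independence of the columns gives $\sum_{i\notin S}\mathsf I_Q(X_i;W^{m'}\mid X_S)\le k\ln2$. By (1), for any $s>0$,
$$Q(I\notin S,\ f(A)>e^s)\le\frac{s_0+1}s .$$
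This event is determined by $(I,\mathbf X,W^m)$. Indeed, message $m+1$ is either computed by Alice or leaves $f$ unchanged. Flatness therefore gives
$$\mathbb E[\xi1\{f(A)>e^s\}]\le\lambda(s_0+1)/s .$$
The same bound holds for $g(B)$.

Let $\mathcal E=\{\phi>e^t\}$. Since $\mathbb E\phi\le\lambda$, we have $Q(\mathcal E)\le\lambda e^{-t}$. Apply Theorem 3(a) and average over $I,J$ by Jensen's inequality. This gives
$$\mathbb E[\phi1_{\mathcal E}]=\mathbb E[\xi1_{\mathcal E}]\le\frac{2\lambda(s_0+1)}s+\kappa e^{16\rho^2s}(\lambda e^{-t})^{1/3}.$$
With $s=t/(96\rho^2)$, the right side is at most $384\lambda L^3/t+\lambda\kappa e^{-t/6}$. If $t\ge12L^3$, then $\kappa e^{-t/6}\le e^{-t/12}\le12/t$, and the claim follows. If $t<12L^3$, it follows from $\mathbb E\phi\le\lambda$. ∎

### 7.2 Growth over the rounds

Start from $\omega_1=\omega$ and $\lambda_1=e^{(1-\eta)L}$. For $2\le m\le r-1$, set
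$$\lambda_m=\exp(\lambda_{m-1}^{1+\eta}).$$
Consider the two variables $\phi$ of Lemma 4 for the weight $\omega_{m-1}$, at time $m$ and with $S=T=\emptyset$. Obtain $\omega_m$ from $\omega_{m-1}$ by setting it to zero wherever either variable exceeds $\lambda_m$. Then $\omega_m$ is a $\lambda_m$-flat weight at time $m$. Since $\lambda_m\ge2\lambda_{m-1}$, Lemma 4 gives
$$\sum_{m=2}^{r-1}\mathbb E[(\omega_{m-1}-\omega_m)p]\le800L^3\sum_{m=2}^{r-1}\lambda_{m-1}^{-\eta}=o(1).\tag{10}$$

We claim that $\lambda_m\le L_{r-m}^{1-\eta}$. This holds with equality for $m=1$. Inductively, for large $L$,
$$\ln\lambda_m\le L_{r-m+1}^{1-\eta^2}\le(1-\eta)L_{r-m+1}.$$
In particular, each of $\omega_1,\dots,\omega_{r-1}$ is $(\ln d)^{1-\eta}$-flat at its own time. Put $\omega_r=\omega_{r-1}$.

### 7.3 Averaging over the unknown positions

The transcript may make one party's columns dependent, so the variance argument used for $r=1$ does not apply directly. We restore it by revealing a few columns.

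Draw independent lists $S,T$ as in Lemma 1, with $M=\lceil\sqrt d\rceil$. The weights $\omega_m$ do not depend on these lists. Let
$$\mathcal Z=(S,T,X_S,Y_T),\qquad\xi_m=\omega_mp\,1\{I\notin S,J\notin T\},$$
and define
$$\Phi_m=\mathbb E[\xi_m\mid\mathbf X,W^m,\mathcal Z],\quad\Psi_m=\mathbb E[\xi_m\mid\mathbf Y,W^m,\mathcal Z],\quad\Xi_m=\mathbb E[\xi_m\mid W^m,\mathcal Z].$$
These are the likelihood ratios seen by Alice, by Bob and by an outside observer, none of whom is told $(I,J)$.

We can write $\Phi_m=d^{-1}\sum_{i\notin S}\zeta_i$, where
$$\zeta_i=\mathbb E\big[\omega_mp\,1\{J\notin T\}\,\big|\,I=i,\mathbf X,W^m,T,Y_T\big].$$
The variable $\zeta_i$ is a function of $X_i$ and $G=(W^m,T,Y_T)$. It does not depend on $S$.

Truncate each $\zeta_i$ at $d^{1/16}$. Apply Lemma 4 with $t=\frac1{16}\ln d$, using the weight $\omega_{r-1}$ and $m'=r$ when $m=r$. By Jensen's inequality over $J$, the truncation changes $\Phi_m$ by at most $CL^3(\ln d)^{-\eta}$ in $L^1$.

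The terms with $i\in S$ are constant given $(G,S,X_S)$, so omitting them does not affect the conditional variance. By Lemma 1, the truncated average is therefore within $d^{1/16}M^{-1/4}\le d^{-1/16}$ of its conditional mean in $L^1$. The same reasoning applies to Bob. Hence, for every $m\le r$,
$$\|\Phi_m-\Xi_m\|_1+\|\Psi_m-\Xi_m\|_1\le C(\ln\ln d)^3(\ln d)^{-\eta}+2d^{-1/16}.\tag{11}$$
The sum of these errors over the $O(\log^*d)$ rounds is $o(1)$.

A party learns nothing from its own message. If Alice sends message $m\ge2$, then
$$\|\Phi_m-\Phi_{m-1}\|_1\le\mathbb E[(\omega_{m-1}-\omega_m)p].$$
If Bob sends it, the same bound holds for $\Psi$. Alternate these bounds with (11), and use (10). This yields
$$\|\Phi_r-\Phi_1\|_1+\|\Psi_r-\Phi_1\|_1=o(1).$$

At time $1$, the transcript does not involve $\mathbf Y$. So $\Phi_1$ differs from $\mu(\mathbf X)$ only by the omission of pairs with $i\in S$ or $j\in T$. By flatness,
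$$\|\Phi_1-\mu(\mathbf X)\|_1\le2M\lambda_1/d=o(1).$$

Finally, $\kappa P(\mathcal N)\ge\mathbb E[\xi_r1_{\mathcal N}]$. The right side equals $\mathbb E[\Phi_r1_{\mathcal N}]$ or $\mathbb E[\Psi_r1_{\mathcal N}]$, according to who decides. In either case it is $\mathbb E[\mu(\mathbf X)1_{\mathcal N}]+o(1)$. ∎

## 8 Proof of the data-processing inequalities

### 8.1 One binary pair

Let $0\le\rho<1$. Let $F(a,b)$ be the least divergence from the $\rho$-correlated binary pair among laws on $\{\pm1\}^2$ with means $a,b$. Define
$$\chi(a,b)=\frac{\varphi(a)+\varphi(b)}{1-\rho^2}-F(a,b).$$
Then $\chi(0,0)=0$ and $\chi(a,b)=\chi(b,a)=\chi(-a,-b)$.

**Lemma 5.** *(i) The function $\chi$ is convex in each variable separately.*

*(ii) For $0\le\rho'\le\rho$,*
$$F(a,\rho'a)-\varphi(a)\le\frac{(\rho-\rho')^2}{1-\rho^2}\varphi(a).$$

*Proof.* Fix $a$. The function $\psi(b)=F(a,b)-\varphi(a)$ is the least conditional divergence needed to make the output mean equal to $b$. It is continuous on $[-1,1]$.

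For $|b|<1$, the minimizing channel is an exponential tilt of the original one. Its output mean on input $x$ is
$$m_x=\frac{v+\rho x}{1+\rho vx},$$
where $v\in(-1,1)$ is determined by $\mathbb Em_x=b$. The parameter $v$ increases with $b$ and vanishes at $b=\rho a$. Legendre duality gives
$$\psi'(b)=\operatorname{artanh}v,\qquad\psi''(b)=\frac1{\mathbb E[1-m_x^2]}.$$
Using $m_x^2=(m_1+m_{-1})m_x-m_1m_{-1}$, we compute
$$\mathbb E[1-m_x^2]=\frac{(1-\rho^2)(1+v^2-2bv)}{1-\rho^2v^2}.\tag{12}$$

This is at least $(1-\rho^2)(1-b^2)$. Hence $\psi''\le\varphi''/(1-\rho^2)$, which proves (i).

When $b$ lies between $0$ and $\rho a$, we have $bv\le0$, so (12) is at least $1-\rho^2$. Since $\psi(\rho a)=\psi'(\rho a)=0$, it follows that
$$\psi(\rho'a)\le\frac{(\rho-\rho')^2a^2}{2(1-\rho^2)}.$$
This proves (ii). ∎

The estimate used for (i) says that tilting the marginals does not increase the correlation of a binary symmetric pair. The same fact underlies the symmetric SDPI in [LCV17] and [HLPS19, Lemma 1].

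### 8.2 Tensorization

We read the two strings in opposite orders. This is Kaspi's device [Kas85], also used in [HLPS19]. A related time reversal is used for Gaussian couplings in [CFM24].

**Lemma 6.** *Let $A\sim f$ and $B\sim g$ be independent. Put $a_t=\mathbb E[A_t\mid A_{<t}]$ and $b_t=\mathbb E[B_t\mid B_{>t}]$. Then*
$$\ln Z_\rho(f,g)\ge\sum_t\mathbb E\chi(a_t,b_t)-\frac{\rho^2}{1-\rho^2}\big(D(f)+D(g)\big).$$

*Proof.* Let $\nu_t$ attain $F(a_t,b_t)$. Let $R_t$ be the ratio of $\nu_t$ to the product of its marginals, evaluated at $(A_t,B_t)$. It is a function of $(A_{\le t},B_{\ge t})$, and
$$\mathbb E[R_t\mid A_{<t},B]=\mathbb E[R_t\mid A,B_{>t}]=1.$$

Reweight the law of $(A,B)$ by $\prod_tR_t$, and call the result $\nu$. Summing out $A_n,\dots,A_{t+1}$ and then $B_1,\dots,B_{t-1}$ removes every factor except $R_t$. Thus $\nu$ is a probability law. Under $\nu$, the pair $(A_{<t},B_{>t})$ keeps its original law, and $(A_t,B_t)$ has conditional law $\nu_t$.

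Since $Z_\rho(f,g)=\mathbb E\prod_t(1+\rho A_tB_t)$, Jensen's inequality gives
$$\ln Z_\rho(f,g)\ge\sum_t\mathbb E_\nu\ln\frac{1+\rho A_tB_t}{R_t}=\sum_t\mathbb E\big[\varphi(a_t)+\varphi(b_t)-F(a_t,b_t)\big].$$
The chain rules for $D(f)$ and $D(g)$ complete the proof. ∎

*Proof of Theorem 3(b).* By (2), the divergence equals $-\mathbb E_Q\ln Z_\rho(f,g)$. Also $\mathbb E_QD(f)=\mathsf I_Q(X_i;\Pi)$, and similarly for $g$. By Lemma 6, it suffices to show that $\mathbb E_Q\chi(a_t,b_t)\ge0$ for each $t$.

Take $A=X_i$ and $B=Y_j$, and reveal $(A_{<t},B_{>t})$ before the protocol starts. As the messages arrive, the conditional means of $A_t$ and $B_t$ form a martingale. It starts at $(0,0)$ and, by the rectangle property, ends at $(a_t,b_t)$. Each message moves only one of its two coordinates. The claim follows from Lemma 5(i) and Jensen's inequality. ∎

### 8.3 The tail inequality

The next lemma is a dimension-free, multiplicative counterpart on the cube of the Gaussian correlation inequality used by Chakrabarti and Regev [CR12].

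**Lemma 7.** *For $f,g:\{\pm1\}^n\to[0,1]$ and $0\le\tau<1$,*
$$Z_\tau(f,g)\,Z_{-\tau}(f,g)\ge Z_0(f,g)^{2/(1-\tau^2)}.$$

*Proof.* Assume $Z_0>0$ and normalize $f,g$ to densities. Their divergences sum to at most $\ln(1/Z_0)$. Apply Lemma 6 at correlation $\tau$, first to these densities and then with the second string negated. By separate convexity,
$$\chi(a,b)+\chi(a,-b)\ge2\chi(a,0)=\chi(a,0)+\chi(-a,0)\ge0 .$$
Adding the two bounds therefore gives
$$\ln\frac{Z_\tau Z_{-\tau}}{Z_0^2}\ge-\frac{2\tau^2}{1-\tau^2}\ln\frac1{Z_0},$$
which is the claim. ∎

*Proof of Theorem 3(a).* For each value of $\Gamma$, let $f'=f1\{f\le e^s\}$ and $g'=g1\{g\le e^s\}$. Multiply the appropriate one of these by the indicator of $\mathcal E$. By (2), the probability to be bounded is $\mathbb E_QZ_\rho(f',g')$.

If $\rho\ge1/4$, bound the factor that does not involve $\mathcal E$ by $e^s$. This gives $e^sQ(\mathcal E)$, which suffices.

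If $\rho<1/4$, we shift the correlation by common randomness, as in [HLPS19, Section 8], where the device is attributed to Rahman and Wagner. Independently for each sample, with probability $\rho$, set both signs equal to one common uniform sign. Give the remaining samples correlation $-\tau$, $0$ or $\tau$, where $\tau=\rho/(1-\rho)\le1/3$. The resulting overall correlations are $0$, $\rho$ and $2\rho$.

Conditionally on the common randomness, apply Lemma 7 to $e^{-s}f'$ and $e^{-s}g'$. Put $\sigma=(1-\tau^2)/2\in[1/3,1/2]$. The function $(x,y)\mapsto(xy)^\sigma$ is concave, so averaging gives
$$Z_\rho(f',g')\le e^{2\tau^2s}\big(Z_0(f',g')\,Z_{2\rho}(f',g')\big)^\sigma .$$

Now average over $\Gamma$, again using concavity. Equation (2) at correlations $0$ and $2\rho$ gives
$$\mathbb E_QZ_0(f',g')\le Q(\mathcal E),\qquad\mathbb E_QZ_{2\rho}(f',g')\le1.$$
Since $2\tau^2\le4\rho^2$ and $\sigma\ge1/3$, the result follows. ∎

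## References

[BCKWY16] J. Brody, A. Chakrabarti, R. Kondapally, D. Woodruff, G. Yaroslavtsev. Certifying equality with limited interaction. *Algorithmica*, 2016.

[BGPW13] M. Braverman, A. Garg, D. Pankratov, O. Weinstein. From information to exact communication. *STOC*, 2013.

[BRS11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[CFM24] T. Courtade, M. Fathi, D. Mikulincer. Stochastic proof of the sharp symmetrized Talagrand inequality. *Comptes Rendus Mathématique*, 2024.

[CR12] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

[DS18] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018. arXiv:1803.01420.

[HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.

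[HS19] U. Hadar, O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 2019. arXiv:1805.12472.

[HW07] J. Håstad, A. Wigderson. The randomized communication complexity of set disjointness. *Theory of Computing*, 2007.

[Kas85] A. Kaspi. Two-way source coding with a fidelity criterion. *IEEE Trans. Inf. Theory*, 1985.

[LCV17] J. Liu, P. Cuff, S. Verdú. Secret key generation with limited interaction. *IEEE Trans. Inf. Theory*, 2017.

[Liu23] J. Liu. A few interactions improve distributed nonparametric estimation, optimally. *IEEE Trans. Inf. Theory*, 2023.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

[RYA25] M. R. Rahmani, M. H. Yassaee, M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

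[ST13] M. Sağlam, G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. *FOCS*, 2013.

[ST21] K. R. Sahasranand, H. Tyagi. Communication complexity of distributed high dimensional correlation testing. *IEEE Trans. Inf. Theory*, 2021. arXiv:2005.10571.

[Val88] L. Valiant. Functionality in neural nets. *COLT*, 1988.

[WW26] H. Wu, S. Watanabe. Distributed hypothesis testing against dependence. arXiv:2608.24403.
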